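\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{X}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\avx}{\overline{x}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Analysis of the Adaptive Past Extra-Gradient Algorithm for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ene and Nguyen that the AdaPEG algorithm solves monotone variational inequalities on a bounded domain at the optimal rates, for smooth and non-smooth operators, with or without noise. The known route to such rates compares the step sizes with a threshold, treats the two sides of the threshold separately, and then tunes it. Our proof has no threshold. It observes that a positive regret forces the final step size parameter to bound its own cube. One argument covers both classes of operators, and it also covers H\"older continuous operators.
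\end{abstract}

\section{Introduction}

Convex minimization and convex-concave saddle point problems are both instances of the monotone variational inequality problem \cite{Nem04}. Its input is a convex set $\dom\subseteq\R^d$ and a monotone operator $F\colon\dom\to\R^d$, and it asks for a point $x^*\in\dom$ with
\[
\ip{F(x^*)}{x^*-x}\le0\quad\forall x\in\dom.
\]
The Extra-Gradient method \cite{Kor76} and its single-call version \cite{Pop80} need step sizes tuned to the smoothness of $F$ and to the noise. Bach and Levy \cite{BL19} showed how to adapt to both, at the price of a logarithmic factor. The main theorem of Ene and Nguyen \cite[Theorem 3.1]{EN22} removes this factor. Their algorithm, AdaPEG, calls the oracle once per iteration, and the noise only needs to have bounded variance.

The hard part of that theorem is the smooth case, where a positive term in the regret bound (the loss) must be paid for by a negative term that measures the movement of the iterates (the gain). The original proof does this using a threshold on the step sizes. So do the later analyses of related algorithms listed in Table~\ref{tb}.

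In this work, we prove the theorem without a threshold. The algorithm, the assumptions and the rates are those of \cite{EN22}, including the dependence on both parameters of the algorithm. The proof consists of two short deterministic lemmas followed by one expectation. It is given in full in Section~\ref{sec:analysis} and quotes no earlier result.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|p{3.1cm}|p{8.6cm}|}
\hline
\textbf{Reference}&\textbf{Algorithm}&\textbf{How the gain pays for the loss}\\
\hline\hline
\textbf{Lem.~\ref{lem:loss}}&AdaPEG&Assume the regret is positive, telescope $\gamma_t^3$, and divide by $\gamma_T$.\\
\hline
\cite{EN22}&AdaPEG&Fix a threshold; bound separately the iterations before, at and after the crossing; maximize a quadratic; tune the threshold.\\
\hline
\cite{KLBC19,ZYLZ25}&Optimistic methods for convex losses&Fix a threshold; split the iterations at the time it is crossed and bound each part.\\
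\hline
\cite{CRSN26}&Extra-Gradient&Fix a threshold; bound each iteration using an increment truncated at the threshold; sum; tune the threshold.\\
\hline
\end{tabular}
\caption{Analyses of step sizes built from differences of oracle answers. Here $\gamma_t$ is the inverse step size.}
\label{tb}
\end{table}

\section{Preliminaries}

\textbf{Variational inequalities:} We write $\nm{\cdot}$ for the $\ell_2$-norm. The domain $\dom\subseteq\R^d$ is non-empty, compact and convex, and $R>0$ is an upper bound on its diameter. An operator $F$ is \emph{monotone} if $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in\dom$. As in \cite{JNT11}, we describe the regularity of $F$ by two constants $\beta,M\ge0$ such that
\begin{equation}
\nm{F(x)-F(y)}\le\beta\nm{x-y}+M\quad\forall x,y\in\dom.\label{eq:reg}
\end{equation}
The case $M=0$ is the definition of a \emph{$\beta$-smooth} operator. A \emph{non-smooth} operator with $G=\sup_{x\in\dom}\nm{F(x)}$ satisfies \eqref{eq:reg} with $\beta=0$ and $M=2G$.

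\medskip\noindent\textbf{Error function:} The quality of a point $x$ is measured, as in \cite{Nem04,EN22}, by
\[
\err(x)=\sup_{y\in\dom}\ip{F(y)}{x-y}.
\]

\noindent\textbf{Optimality condition:} Let $q$ be a quadratic function with Hessian $\gamma I$, where $\gamma\ge0$, and let $u$ minimize $q$ over $\dom$. For all $v\in\dom$ we have $\ip{\nabla q(u)}{v-u}\ge0$, and so
\begin{equation}
q(u)\le q(v)-\frac{\gamma}{2}\nm{v-u}^2.\label{eq:opt}
\end{equation}

\section{Algorithm and convergence guarantees}

\begin{algorithm}[H]
\caption{The AdaPEG algorithm of Ene and Nguyen \cite{EN22}.}
\label{alg}
Choose $x_0=z_0\in\dom$, $\gamma_0\ge0$ and $\eta>0$. Write $g_t$ for the oracle's answer at $x_t$. For $t=1,\dots,T$:
\begin{align*}
x_t&\in\arg\min_{u\in\dom}\Big\{\ip{g_{t-1}}{u}+\frac{\gamma_{t-1}}{2}\nm{u-z_{t-1}}^2\Big\}\\
\gamma_t&=\frac1\eta\Big(\eta^2\gamma_0^2+\sum_{s=1}^t\nm{g_s-g_{s-1}}^2\Big)^{1/2}\\
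z_t&\in\arg\min_{u\in\dom}\Big\{\ip{g_t}{u}+\frac{\gamma_{t-1}}{2}\nm{u-z_{t-1}}^2+\frac{\gamma_t-\gamma_{t-1}}{2}\nm{u-x_t}^2\Big\}
\end{align*}
Output $\avx_T=\frac1T\sum_{t=1}^Tx_t$.
\end{algorithm}

The minimizers are unique if $\gamma_0>0$. If $\gamma_0=0$, any measurable rule may be used to break ties. We assume that the errors $\xi_t=F(x_t)-g_t$ are martingale differences of bounded variance:\footnote{In \cite{EN22}, the martingale assumption is written by conditioning on the iterates, and it is used through the identities $\E\ip{\xi_t}{x_t-x_0}=0$ and $\E\nm{\sum_t\xi_t}^2=\sum_t\E\nm{\xi_t}^2$. We use it only through the same two identities.}
\begin{equation}
\E[\xi_t\mid g_0,\dots,g_{t-1}]=0,\qquad\E\nm{\xi_t}^2\le\sigma^2\qquad(0\le t\le T).\label{eq:oracle}
\end{equation}

\begin{thm}\label{thm:main}
Suppose that $F$ is monotone and that \eqref{eq:reg} and \eqref{eq:oracle} hold. Let $\gamma_0\ge0$ and $\eta>0$ be arbitrary, and let $A=R^2+2\eta^2$. The output of Algorithm~\ref{alg} satisfies
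\begin{equation}
\E[\err(\avx_T)]\le\frac{\gamma_0R^2}{2T}+\frac{A}{\eta}\left(\frac{5\beta\sqrt A}{T}+\frac{2(M+2\sigma)}{\sqrt T}\right)+\frac{R\sigma}{\sqrt T}.\label{eq:main}
\end{equation}
In particular, if $\eta=\Theta(R)$, then
\[
\E[\err(\avx_T)]\le
\begin{cases}
O\left(\dfrac{\gamma_0R^2}{T}+\dfrac{R(G+\sigma)}{\sqrt T}\right)&\text{for non-smooth }F,\\[3ex]
O\left(\dfrac{(\beta+\gamma_0)R^2}{T}+\dfrac{R\sigma}{\sqrt T}\right)&\text{for $\beta$-smooth }F.
\end{cases}
\]
\end{thm}

The last display is Theorem 3.1 of \cite{EN22}. For general $\eta$, \eqref{eq:main} recovers Lemmas B.12 and B.13 of that paper up to absolute constants.

\medskip\noindent\textbf{Proof idea:} Take $\eta=R$ and $\gamma_0=M=\sigma=0$. The usual telescoping argument gives
\[
\text{regret}\le\underbrace{3R^2\gamma_T}_{\text{loss}}-\underbrace{\frac18\sum_t\gamma_t\nm{x_t-x_{t-1}}^2}_{\text{gain}}.
\]
We may assume that the regret is positive, so that the gain is less than the loss. Then
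\[
R^2\gamma_T^3\lesssim\sum_t\gamma_t\nm{g_t-g_{t-1}}^2\le\beta^2\sum_t\gamma_t\nm{x_t-x_{t-1}}^2\lesssim\beta^2R^2\gamma_T,
\]
where the first step comes from the definition of $\gamma_t$. Hence $\gamma_T=O(\beta)$, and the regret is $O(\beta R^2)$.

\medskip\noindent\textbf{Comparison with prior work:} The difficulty is that the weights $\gamma_t$ in the gain may be very small at first. Replacing them by $\gamma_0$ gives an easy proof, but with $\beta^2/\gamma_0$ in place of $\beta$ \cite[Sections C.5 and F.1]{EN22}. Replacing them by a threshold gives the right rate, but the iterations below the threshold then need their own argument \cite[Lemma B.8]{EN22}. We keep the weights. In the sum $\sum_t\gamma_t\nm{g_t-g_{t-1}}^2$ they are, taken together, at least as good as the constant weight $\frac23\gamma_T$, and this factor $\gamma_T$ cancels the one in the loss. We have not seen this cancellation used before. We also do not need the three outside results on which the original proof relies: the duality between strong convexity and smoothness, Danskin's theorem, and the Adagrad summation inequality.

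The other ingredients are known. Lemma~\ref{lem:regret} is a variant of \cite[Lemma B.5]{EN22} and uses the same three-term split of the regret. Bounds of this type go back to \cite{Nem04,Chi12,RS13}. Charging the cross term to the increment of $\gamma_t$ is the balance equation viewpoint of \cite{RJS24,CRSN26}. Using the diameter to trade the weight $\gamma_{t-1}$ for $\gamma_t$ appears in those papers and in \cite[Section F.1]{EN22}. The sign of the regret is used to control the movement in the literature on learning in games \cite{HAM21,APFS22}. Our treatment of the martingale terms follows \cite{EN22}.

\medskip\noindent\textbf{Recent work:} The closest later analysis is due to Chakraborty, Rodomanov, Stich and Nedi\'c \cite{CRSN26}. They treat smooth, non-smooth and H\"older continuous operators together, for the two-call Extra-Gradient method with several step size rules. In our notation, their key estimate (inequality (10) there) involves the truncated increments $[\min\{\gamma_t,\Gamma\}-\gamma_{t-1}]_+$. The threshold $\Gamma$ must exceed a multiple of the smoothness constant, and it is then optimized against the noise. Our argument needs neither the truncation nor the optimization. It does use the square-root form of $\gamma_t$ (their Rule 3), and we make no claim about their other rules.

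\section{Analysis of algorithm \ref{alg}}\label{sec:analysis}

All sums run over $t=1,\dots,T$. Let
\[
\reg=\max_{y\in\dom}\sum_t\ip{g_t}{x_t-y},\qquad\Delta_t=\gamma_t-\gamma_{t-1}\ge0.
\]
The definition of $\gamma_t$ says that
\begin{equation}
\nm{g_t-g_{t-1}}^2=\eta^2(\gamma_t^2-\gamma_{t-1}^2).\label{eq:step}
\end{equation}
Both lemmas below hold for an arbitrary sequence of vectors $g_0,\dots,g_T$.

\subsection{Analysis of the regret}

\begin{lem}\label{lem:regret}
We have
\[
\reg+\frac18\sum_t\gamma_t\nm{x_t-x_{t-1}}^2\le\frac{\gamma_0R^2}{2}+A(\gamma_T-\gamma_0)\le A\gamma_T.
\]
\end{lem}

\begin{proof}
Fix $y\in\dom$. For every $t$, we have
\begin{align}
\ip{g_t}{z_t-y}&\le\frac{\gamma_{t-1}}2\big(\nm{y-z_{t-1}}^2-\nm{z_t-z_{t-1}}^2\big)\notag\\
&\qquad+\frac{\Delta_t}2\big(R^2-\nm{z_t-x_t}^2\big)-\frac{\gamma_t}2\nm{y-z_t}^2,\label{eq:a}\\
\ip{g_{t-1}}{x_t-z_t}&\le\frac{\gamma_{t-1}}2\big(\nm{z_t-z_{t-1}}^2-\nm{x_t-z_{t-1}}^2-\nm{z_t-x_t}^2\big),\label{eq:b}\\
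\ip{g_t-g_{t-1}}{x_t-z_t}&\le2\eta^2\Delta_t+\frac{\gamma_t}4\nm{z_t-x_t}^2,\label{eq:c}\\
\frac{\gamma_t}8\nm{x_t-x_{t-1}}^2&\le\frac{\Delta_t}8R^2+\frac{\gamma_{t-1}}4\big(\nm{x_t-z_{t-1}}^2+\nm{z_{t-1}-x_{t-1}}^2\big).\label{eq:d}
\end{align}
Here \eqref{eq:a} is \eqref{eq:opt} for $u=z_t$ and $v=y$, with $\nm{y-x_t}\le R$, and \eqref{eq:b} is \eqref{eq:opt} for $u=x_t$ and $v=z_t$. By \eqref{eq:step} we have $\nm{g_t-g_{t-1}}^2\le2\eta^2\Delta_t\gamma_t$, so Cauchy--Schwarz and AM--GM give \eqref{eq:c}. For \eqref{eq:d}, write $\gamma_t=\Delta_t+\gamma_{t-1}$ and use $\nm{a+b}^2\le2\nm a^2+2\nm b^2$.

Let $\Phi_t=\frac{\gamma_t}2\nm{y-z_t}^2+\frac{\gamma_t}4\nm{z_t-x_t}^2$. Adding the four inequalities and dropping the term $-\frac{\gamma_{t-1}}4\nm{x_t-z_{t-1}}^2$ gives
\[
\ip{g_t}{x_t-y}+\frac{\gamma_t}8\nm{x_t-x_{t-1}}^2\le\Phi_{t-1}-\Phi_t+A\Delta_t.
\]
Now sum over $t$, use $\Phi_T\ge0$ and $\Phi_0\le\gamma_0R^2/2\le A\gamma_0$, and maximize over $y$.
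\end{proof}

\subsection{Analysis of the loss}

\begin{lem}\label{lem:loss}
If $\nm{g_t-g_{t-1}}\le\beta\nm{x_t-x_{t-1}}+e_t$ for all $t$, then
\[
\reg\le\frac{\gamma_0R^2}2+\frac A\eta\Big(24\beta^2A+3\sum_te_t^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
We may assume that $\reg>0$. Lemma~\ref{lem:regret} then gives $\sum_t\gamma_t\nm{x_t-x_{t-1}}^2<8A\gamma_T$, and in particular $\gamma_T>0$. For $0\le a\le b$ we have $b^3-a^3=\int_a^b3s^2\,ds\le\frac32b(b^2-a^2)$. Summing this with $a=\gamma_{t-1}$ and $b=\gamma_t$, and using \eqref{eq:step}, we get
\begin{align*}
\eta^2(\gamma_T^3-\gamma_0^3)&\le\frac32\sum_t\gamma_t\nm{g_t-g_{t-1}}^2\\
&\le3\sum_t\gamma_t\big(\beta^2\nm{x_t-x_{t-1}}^2+e_t^2\big)\le\gamma_T\Big(24\beta^2A+3\sum_te_t^2\Big).
\end{align*}
On the other hand, $\gamma_T^3-\gamma_0^3\ge\gamma_T(\gamma_T^2-\gamma_0^2)\ge\gamma_T(\gamma_T-\gamma_0)^2$. Cancelling $\gamma_T$ leaves
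\[
\eta^2(\gamma_T-\gamma_0)^2\le24\beta^2A+3\sum_te_t^2,
\]
which we substitute into Lemma~\ref{lem:regret}.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By monotonicity and $F(x_t)=g_t+\xi_t$,
\[
T\cdot\err(\avx_T)\le\sup_{y\in\dom}\sum_t\ip{F(x_t)}{x_t-y}\le\reg+\sum_t\ip{\xi_t}{x_t-x_0}+R\Big\lVert\sum_t\xi_t\Big\rVert.
\]
By \eqref{eq:oracle}, the middle term has mean zero and $\E\nm{\sum_t\xi_t}^2=\sum_t\E\nm{\xi_t}^2\le\sigma^2T$. Thus the last term has mean at most $R\sigma\sqrt T$.

By \eqref{eq:reg}, Lemma~\ref{lem:loss} applies to every run of the algorithm with $e_t=M+\nm{\xi_t}+\nm{\xi_{t-1}}$. The triangle inequality in $L^2$ gives $\E[e_t^2]\le(M+2\sigma)^2$, so Jensen's inequality yields
\[
\E[\reg]\le\frac{\gamma_0R^2}2+\frac A\eta\Big(5\beta\sqrt A+2(M+2\sigma)\sqrt T\Big).
\]
This proves \eqref{eq:main}. If $\eta=\Theta(R)$, then $\sqrt A$ and $A/\eta$ are both $\Theta(R)$. Taking $(\beta,M)=(0,2G)$ gives the non-smooth rate, and taking $M=0$ gives the smooth rate.
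\end{proof}

\section{Extensions}

We record three further consequences of the proof. The separate algorithms of \cite{EN22} for unbounded domains and for per-coordinate step sizes are outside the scope of this paper.

\medskip\noindent\textbf{H\"older continuous operators:} Suppose that $\nm{F(x)-F(y)}\le L\nm{x-y}^\nu$ for some $\nu\in[0,1]$. In the spirit of \cite{Nes15}, we regard $F$ as approximately smooth. Since $r^\nu\le\varepsilon^{\nu-1}r+\varepsilon^\nu$ for all $r\ge0$ and $\varepsilon>0$, condition \eqref{eq:reg} holds with $\beta=L\varepsilon^{\nu-1}$ and $M=L\varepsilon^\nu$. For $\varepsilon=R/\sqrt T$ and $\eta=\Theta(R)$, Theorem~\ref{thm:main} gives
\[
\E[\err(\avx_T)]\le O\left(\frac{\gamma_0R^2}T+\frac{LR^{1+\nu}}{T^{(1+\nu)/2}}+\frac{R\sigma}{\sqrt T}\right).
\]
With $\gamma_0=0$, this is the rate that \cite{CRSN26} obtain using two oracle calls per iteration.

\medskip\noindent\textbf{Two oracle calls:} The AdaEG algorithm of \cite[Section D]{EN22} replaces $g_{t-1}$ in iteration $t$ by a fresh oracle answer $h_t$ at $z_{t-1}$, both in the update of $x_t$ and in the increment of $\gamma_t^2$. Make the same replacement in Section~\ref{sec:analysis}, and replace $\nm{x_t-x_{t-1}}$ by $\nm{x_t-z_{t-1}}$. Inequality \eqref{eq:d} remains true. With $e_t=M+\nm{\xi_t}+\nm{F(z_{t-1})-h_t}$ we again obtain \eqref{eq:main}, provided that each oracle answer is unbiased given all earlier ones and has variance at most $\sigma^2$.

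\medskip\noindent\textbf{Bregman distances:} Let $\psi$ be differentiable and $1$-strongly convex on $\dom$, with Bregman divergence $D_\psi\le R^2/2$. Replace each $\frac12\nm{a-b}^2$ in the two minimizations of Algorithm~\ref{alg} by $D_\psi(a,b)$. Each objective is then an affine function plus a multiple of $\psi$, so \eqref{eq:opt}, \eqref{eq:a} and \eqref{eq:b} hold with the same replacement. After adding the four inequalities, apply $D_\psi(a,b)\ge\frac12\nm{a-b}^2$ to the terms $-\gamma_tD_\psi(z_t,x_t)$ and $-\gamma_{t-1}D_\psi(x_t,z_{t-1})$. This proves Lemma~\ref{lem:regret} with $\Phi_t=\gamma_tD_\psi(y,z_t)+\frac{\gamma_t}4\nm{z_t-x_t}^2$. The rest of the proof is unchanged, and we recover \cite[Theorem E.1]{EN22}.

\end{document}
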